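\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Err}{\mathrm{Err}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Conditional Stochastic Optimization Without Completeness:\\
Realizability, Double Sampling and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rates of conditional stochastic optimization when each
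context comes with a bounded number of inner samples and the function classes
are correct only at the optimum. Two functions can be modeled there: the
conditional mean and the Lagrange multiplier. For strongly convex problems with
a Lipschitz outer function and at least two inner samples, the optimal excess
risk from $n$ contexts is $n^{-1/4}$ if the multiplier is realizable, $n^{-1/3}$
if the conditional mean is, and $n^{-3/8}$ if both are. The usual completeness
assumption gives $n^{-1/2}$. For smooth outer functions, two inner samples and a
realizable conditional mean recover the rates available under completeness. We
also settle the case of one inner sample. A single estimator attains every rate,
and the lower bounds match in the sample size, the class size and the curvature.
The nonsmooth exponents persist at every depth of nesting.
\end{abstract}

\section{Introduction}\label{sec:intro}

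Conditional stochastic optimization (CSO) asks for a decision $\theta$ that
minimizes
\begin{align}\label{eq:cso}
F(\theta)=\E[r_\theta(X,Y)]+\E\big[g(X,q_\theta(X))\big],\qquad
q_\theta(x)=\E[f_\theta(X,Y)\mid X=x].
\end{align}
The functions $f$ and $r$ and the convex outer function $g$ are known, while the
law of $(X,Y)$ is not \citep{dai2017,hu2020a}. Instances include instrumental
variable regression \citep{muandet2020,dikkala2020}, Bellman residual
minimization \citep{baird1995,antos2008}, and learning with guarantees on
subpopulations \citep{duchi2023}.

We observe $n$ independent contexts $X$, each with $k$ conditionally independent
draws of $Y$. In recorded data $k$ is small, and often it is one. Replacing
$q_\theta$ by an average of $k$ draws leaves a bias that does not shrink with
$n$, so nested sampling methods need $k$ to be unbounded. For bounded $k$, the
standard remedy is due to \citet{dai2017}. It writes $g$ as a maximum of affine
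functions and trains a critic $w(x)$ from a class $\W$ against $\theta$. Its
analysis needs $\W$ to contain, or approximate, the best response to
\emph{every} decision. This is the counterpart of Bellman completeness. It
demands accurate models even for poor decisions, and it becomes harder to
satisfy as decisions are added.

For off-policy evaluation, \citet{uehara2021} analyzed one minimax estimator
under different combinations of realizability and completeness. Two of their
conclusions guide this paper. Realizability of both a primal and a dual function
can stand in for completeness, and a quadratic stabilizer with a localized
analysis speeds up the rates. CSO also attaches two functions to its solution
$\theta^*$: the conditional mean $q^*=q_{\theta^*}$, and the multiplier $w^*$,
which is a subgradient of $g$ at $q^*$. This leads to our question.

\vspace{1ex}
\noindent\hfill\parbox{0.9\textwidth}{\it Can CSO be solved from a bounded
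number of inner samples when the function classes contain only $q^*$, only
$w^*$, or both? What is the optimal rate in each case?}\hfill\mbox{}
\vspace{1ex}

\noindent Table~\ref{tab:summary} gives the full answer. The closest earlier
results under realizability alone are $n^{-1/4}$ upper bounds for particular
strongly convex programs \citep{zhan2022,huang2022,bennett2023,uehara2023}. For
CSO, to our knowledge, it was open whether this exponent is necessary. It is
necessary when only the multiplier is realizable, for every fixed $k$. With a
model of $q^*$ and a second inner sample it can be improved. At constant
curvature, the numbers of contexts needed for accuracy $\varepsilon$ are of order
\[
\varepsilon^{-4}\ \ (w^*\text{ only}),\qquad
\varepsilon^{-3}\ \ (q^*\text{ only}),\qquad
\varepsilon^{-8/3}\ \ (\text{both}),\qquad
\varepsilon^{-2}\ \ (\text{completeness}).
\]

\begin{table}[t]
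\centering
\caption{Minimax excess risk. Here $\tau=\log(N)/n\le1$, $N$ bounds the size of
each class, and $\lambda\in[0,1]$ is the strong convexity parameter. Each entry
is an upper bound up to a universal constant and a lower bound up to a constant
depending only on $k$. An entry $1$ means that uniformly consistent estimation
is impossible. The first and last rows are included for comparison.}
\label{tab:summary}
\medskip
\begin{tabular}{l|cc|cc}\toprule
 & \multicolumn{2}{c|}{Lipschitz $g$} & \multicolumn{2}{c}{Smooth $g$}\\
Assumption & $k=1$ & $k\ge2$ & $k=1$ & $k\ge2$\\\midrule
None & $1$ & $1$ & $1$ & $1$\\[2pt]
$w$-realizability & $1\wedge\tau^{1/4}\lambda^{-1/2}$
 & $1\wedge\tau^{1/4}\lambda^{-1/2}$
 & $1\wedge\tau/\lambda^2$ & $1\wedge\tau/\lambda^2$\\[2pt]
$q$-realizability & $1$ & $\tau^{1/4}\wedge\tau^{1/3}\lambda^{-1/3}$
 & $1\wedge\tau/\lambda^2$ & $\sqrt\tau\wedge\tau/\lambda$\\[2pt]
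Both & $1\wedge\tau^{1/4}\lambda^{-1/2}$
 & $\tau^{1/4}\wedge\tau^{3/8}\lambda^{-1/4}$
 & $1\wedge\tau/\lambda^2$ & $\sqrt\tau\wedge\tau/\lambda$\\[2pt]
Completeness & $\sqrt\tau$ & $\sqrt\tau$
 & $\sqrt\tau\wedge\tau/\lambda$ & $\sqrt\tau\wedge\tau/\lambda$\\\bottomrule
\end{tabular}
\end{table}

The results appear in the following order.
\begin{itemize}
\item (Section~\ref{sec:w}) A realizable multiplier and one inner sample give the
optimal value at rate $n^{-1/2}$. Under strong convexity they give a decision
with excess risk $n^{-1/4}$.
\item (Section~\ref{sec:q}) We add a stabilizer computed from pairs of inner
samples. Its noise shrinks near $\theta^*$, which yields the exponents $1/3$ and
$3/8$.
\item (Section~\ref{sec:smooth}) For smooth $g$ we obtain rates of order $1/n$
without completeness.
\item (Section~\ref{sec:lower}) We prove a matching lower bound for every entry
of the table.
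\item (Section~\ref{sec:ext}) We treat data in which few contexts are repeated,
deeper nesting, and decisions in a Hilbert space.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:summary}
lists what remains open. Appendix~\ref{app} contains the proofs.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\|h\|_2=(\E|h|^2)^{1/2}$. The average over
the $n$ contexts is $\E_n$. The letter $C$ denotes a universal constant that may
change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write
$a\wedge b$ and $a\vee b$ for minimum and maximum. Negative powers of $0$ are
$+\infty$. We usually suppress the argument $x$ of $g$, $q$ and $w$.

\section{Problem Setup}\label{sec:setup}

Decisions range over a subset $\Theta$ of the unit ball of a normed space, and
$f_\theta$ takes values in $\R^p$.

\begin{assumption}[Regularity]\label{asm:reg}
For all $\theta,\theta'\in\Theta$, we have $|f_\theta|\le2$, $|r_\theta|\le2$ and
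\[
\|f_\theta-f_{\theta'}\|_2\vee\|r_\theta-r_{\theta'}\|_2\le\|\theta-\theta'\|.
\]
Each $g(x,\cdot):\R^p\to\R$ is convex and $1$-Lipschitz, with $g(x,0)=0$.
\end{assumption}

We call $g$ \emph{smooth} if, in addition, each $g(x,\cdot)$ has a $1$-Lipschitz
gradient. For a function $w$ of the context with $|w|\le1$, define the Lagrangian
\[
L(\theta,w)=\E\big[r_\theta+\langle w,f_\theta\rangle-g^\circ(w)\big],\qquad
g^\circ(x,v)=\max_{|z|\le4}\{\langle v,z\rangle-g(x,z)\}.
\]
The truncated conjugate $g^\circ$ is $4$-Lipschitz in $v$ and lies in $[0,8]$
for $|v|\le1$.

\begin{assumption}[Saddle point]\label{asm:saddle}
For a known $\lambda\in[0,1]$, there are $\theta^*\in\Theta$ and a function $w^*$
with $w^*\in\partial g(q_{\theta^*})$ almost surely, such that
\[
L(\theta,w^*)\ge L(\theta^*,w^*)+\tfrac\lambda2\|\theta-\theta^*\|^2
\qquad\text{for all }\theta\in\Theta.
\]
\end{assumption}

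\begin{remark}\label{rem:kkt}
This is the optimality condition of a convex problem. Suppose that $\Theta$ is
convex, $\theta^*$ minimizes $F$, and $\E r_\theta$ is $\lambda$-strongly convex.
Suppose also that $f_\theta$ is affine in $\theta$, or that $p=1$, $f_\theta$ is
convex in $\theta$ and $g$ is nondecreasing. Apply the minimax theorem on the
weakly compact set $\{|w|\le1\}\subset L^2$, restricted to $w\ge0$ in the second
case. It gives a subgradient $w^*$ for which $\theta^*$ minimizes the
$\lambda$-strongly convex function $L(\cdot,w^*)$. Plain convexity is the case
$\lambda=0$.
\end{remark}

Both assumptions are in force unless we say otherwise. The learner has a
candidate set $\Theta_0\subset\Theta$ containing $\theta^*$, a class $\W$ of
functions with $|w|\le1$, and a class $\Q$ of functions with $|q|\le2$. Each has
at most $N\ge2$ elements. We compare three conditions.
\begin{itemize}
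\item \emph{$w$-realizability:} $w^*\in\W$.
\item \emph{$q$-realizability:} $q^*:=q_{\theta^*}\in\Q$.
\item \emph{Completeness:} for every $\theta\in\Theta_0$, some $w\in\W$ satisfies
$w\in\partial g(q_\theta)$ almost surely.
\end{itemize}

\begin{example}[Instrumental variables]
Let $X$ be an instrument and let $Y=(U,O)$ consist of a regressor and an outcome
with $|O|\le1$. Decisions are functions with $|\theta|\le1$, under the $L^2$
norm. Take $f_\theta=\theta(U)-O$ and $r_\theta=\lambda\theta(U)^2/2$, and let
$g$ be the absolute value or the Huber loss. Realizability concerns the residual
of the optimal fit. Completeness concerns the residuals of all candidate fits.
\end{example}

\begin{example}[Subpopulation constraints]
Let $f_\theta$ be a convex loss minus a tolerated level, and let $g(z)=z_+$.
Apart from ties, $w^*$ is the indicator of the contexts where the conditional
loss of $\theta^*$ exceeds that level. Completeness asks for the corresponding
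set of every candidate.
\end{example}

For each $q$, fix a measurable selection $w_q\in\partial g(q)$, such as the
subgradient of least norm. Write
\[
F^*=F(\theta^*),\qquad \Delta_\theta=\|\theta-\theta^*\|\le2,\qquad
e(\theta,q)=\|q_\theta-q\|_2 .
\]
Any critic bounds $F$ from below, and an accurate model of $q_\theta$ bounds it
from above.

\begin{lemma}\label{lem:dual}
Let $\theta\in\Theta$, $|w|\le1$ and $|q|\le2$.
\begin{enumerate}
\item[(i)] $L(\theta,w)\le F(\theta)$, with equality if
$w\in\partial g(q_\theta)$ almost surely.
\item[(ii)] $F(\theta)\le L(\theta,w_q)+2e(\theta,q)$.
\item[(iii)] $\|q_\theta-q^*\|_2\le\Delta_\theta$ and
$\frac\lambda2\Delta_\theta^2\le F(\theta)-F^*\le2\Delta_\theta$.
\item[(iv)] If $g$ is smooth, then
$F(\theta)\le L(\theta,w_q)+\frac12e(\theta,q)^2$ and
$L(\theta^*,w)\le F^*-\frac12\|w-w^*\|_2^2$.
\end{enumerate}
\end{lemma}

\section{A Minimax Estimator for CSO}\label{sec:est}

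Let $Y$ and $Y'$ be the first two inner samples at a context, and define
\begin{align*}
\hat L(\theta,w)&=\E_n\big[r_\theta(X,Y)+\langle w(X),f_\theta(X,Y)\rangle
 -g^\circ(X,w(X))\big],\\
\hat V(\theta,q)&=\E_n\big\langle f_\theta(X,Y)-q(X),\
 f_\theta(X,Y')-q(X)\big\rangle .
\end{align*}
The second statistic is the double sampling product of \citet{baird1995}, and
its mean is $e(\theta,q)^2$. For $\beta\ge0$, our estimator is
\begin{align}\label{eq:est}
(\hat\theta,\hat q)\in\operatorname*{arg\,min}_{\theta\in\Theta_0,\ q\in\Q}\
\max_{w\in\W\cup\{w_q\}}\ \hat L(\theta,w)+\beta\hat V(\theta,q).
\end{align}
When a model is unavailable, take $\W=\emptyset$ or $\Q=\{0\}$. For $\beta=0$
only one inner sample is used, and \eqref{eq:est} is essentially the empirical
saddle point problem of \citet{dai2017}.

We call $\beta\hat V$ the \emph{stabilizer}. Whereas \citet{uehara2021} place
their quadratic penalty on the critic, ours acts on the minimizing player. Without
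completeness a poor decision can look good, because no critic in $\W$ exposes
it. The stabilizer makes each decision supply a model $q$ of its own conditional
mean and charges for the error of that model. The model then provides the missing
critic $w_q$.

In the upper bounds, $\delta\in(0,1)$, $\tau=\log(N/\delta)/n\le1$, and
\[
\Err=F(\hat\theta)-F^*,\qquad D=1\wedge\tau^{1/4}\lambda^{-1/2}.
\]

\section{Finite Sample Analysis Without the Stabilizer}\label{sec:w}

\begin{theorem}[One inner sample]\label{thm:w}
Let $\beta=0$, and let $\hat F$ be the optimal value of \eqref{eq:est}. With
probability at least $1-\delta$:
\begin{enumerate}
\item Under $w$-realizability, $|\hat F-F^*|\lesssim\sqrt\tau$ and
$\Err\lesssim D$.
\item Under completeness, $\Err\lesssim\sqrt\tau$.
\end{enumerate}
\end{theorem}

This theorem is our baseline, and its arguments are known. The first part adapts
the saddle point argument of \citet{zhan2022} and \citet{bennett2023}. The second
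is uniform convergence. For $\lambda=0$, the first part estimates the optimal
value at the parametric rate but says nothing useful about $\hat\theta$.
Theorem~\ref{thm:lower} shows that no estimator can then guarantee a good
decision.

\section{Finite Sample Analysis With the Stabilizer}\label{sec:q}

Now let $k\ge2$. A uniform bound on $\hat V$ would only give
$e^2\lesssim\sqrt\tau$, and hence the rate $\tau^{1/4}$. The improvements come
from the last inequality below, whose leading error term is proportional to the
distance from $\theta^*$.

\begin{lemma}[Localized deviations]\label{lem:conc}
With probability at least $1-\delta$, for all $\theta\in\Theta_0$, $q\in\Q$ and
$w\in\W\cup\{w_{q'}:q'\in\Q\}$,
\begin{align}
|(\hat L-L)(\theta,w)|&\le C\sqrt\tau,\label{eq:c1}\\
|(\hat L-L)(\theta,w)-(\hat L-L)(\theta^*,w^*)|
 &\le C\sqrt\tau\,(\Delta_\theta+\|w-w^*\|_2)+C\tau,\label{eq:c2}\\
\hat V(\theta,q)-\hat V(\theta^*,q^*)
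 &\ge\tfrac34e(\theta,q)^2-C\sqrt\tau\,\Delta_\theta-C\tau.\label{eq:c3}
\end{align}
The first two inequalities also hold for $k=1$.
\end{lemma}

\begin{theorem}[$q$-realizability]\label{thm:q}
Suppose $q^*\in\Q$, and let $\beta=\tau^{-1/4}\vee(\lambda/\tau)^{1/3}$. With
probability at least $1-\delta$,
\[
\Err\lesssim\tau^{1/4}\wedge\tau^{1/3}\lambda^{-1/3}.
\]
\end{theorem}

\begin{theorem}[$q$- and $w$-realizability]\label{thm:both}
Suppose $q^*\in\Q$ and $w^*\in\W$, and let $\beta=1/D$. With probability at least
$1-\delta$,
\[
\Err\lesssim\tau^{1/4}\sqrt D=\tau^{1/4}\wedge\tau^{3/8}\lambda^{-1/4}.
\]
\end{theorem}

To see where the exponents come from, take $\lambda=1$. By \eqref{eq:c3}, a
decision at distance $\Delta$ from $\theta^*$ can conceal an excess risk of about
$e=\tau^{1/4}\sqrt\Delta$. Without a multiplier, the only control on $\Delta$ is
strong convexity, $\Delta^2\lesssim e$, and the two relations give
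$e\lesssim\tau^{1/3}$. A realizable multiplier separately forces
$\Delta\lesssim\tau^{1/4}$, which gives $e\lesssim\tau^{3/8}$. The two models
together are thus polynomially better than either one alone.

\section{Fast Rates for Smooth Outer Functions}\label{sec:smooth}

For smooth $g$, the term $g^\circ(w)$ already penalizes the critic quadratically
around $w^*$. It plays the part of the critic penalty in \citet{uehara2021}.

\begin{theorem}[Smooth $g$]\label{thm:smooth}
Let $g$ be smooth. With probability at least $1-\delta$:
\begin{enumerate}
\item If $w^*\in\W$ and $\beta=0$, then $\Err\lesssim1\wedge\tau/\lambda^2$.
\item If $q^*\in\Q$, $k\ge2$ and $\beta=1$, then
$\Err\lesssim\sqrt\tau\wedge\tau/\lambda$.
\item If completeness holds and $\beta=0$, then
$\Err\lesssim\sqrt\tau\wedge\tau/\lambda$.
\end{enumerate}
\end{theorem}

Here $w^*=\nabla g(q^*)$. Hence the first part also covers $q$-realizability
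with $k=1$, by taking $\W=\{w_q:q\in\Q\}$. The second part shows that one extra
inner sample removes the whole cost of giving up completeness.

\begin{remark}[Nonconvex problems]
The proofs of Theorem~\ref{thm:q} and of the second part of
Theorem~\ref{thm:smooth} do not use Assumption~\ref{asm:saddle} when
$\lambda=0$. The bounds $\tau^{1/4}$ and $\sqrt\tau$ therefore hold for
$f_\theta$ and $r_\theta$ that are nonconvex in $\theta$, relative to any fixed
comparator in $\Theta_0$ whose conditional mean belongs to $\Q$.
\end{remark}

\section{Minimax Optimality}\label{sec:lower}

Fix $n$, $k$, $N$, $\lambda$ and a cell of Table~\ref{tab:summary}. An estimator
knows $f$, $r$, $g$, $\lambda$ and the classes. It may be randomized and may
return any point of $\Theta$. Let $\mathcal R$ be the infimum of those
$\varepsilon$ for which some estimator satisfies
$\Pr\{F(\hat\theta)-F^*>\varepsilon\}\le1/10$ on every problem in the cell.

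\begin{theorem}[Minimax rates]\label{thm:lower}
Let $N\ge2$, $\tau=\log(N)/n\le1$ and $\lambda\in[0,1]$. If $\rho$ is the entry
of the cell, then
\[
c_k\,\rho\le\mathcal R\le C\rho,
\]
where $c_k>0$ depends only on $k$. The lower bounds hold for convex problems with
scalar affine $f_\theta$ and $r_\theta=\lambda\|\theta\|^2/2$. In the Lipschitz
columns they hold for $g(z)=z_+$.
\end{theorem}

The constructions divide the contexts into two halves. On the hidden half, an
unknown sign $s(x)$ produces conditional means $a\,s(x)(\theta-\theta^*)$. This
penalizes every decision other than $\theta^*$. At $\theta^*$ the sign
disappears, so a model that is correct at the optimum reveals nothing about it.
One inner sample from this half carries no information about $\theta^*$, and a
pair carries information of order $a^4$ times the squared displacement of
$\theta^*$. If $q^*$ need not be realizable, moment matching removes that
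information too, for any fixed $k$. The visible half supplies an explicit
multiplier while revealing as little about $\theta^*$ as possible.

\section{Extensions}\label{sec:ext}

\subsection{Few Repeated Contexts}

Suppose that only $n_2\ge1$ of the $n$ contexts, at prespecified indices, have a
second inner sample. Compute $\hat V$ from these.

\begin{theorem}\label{thm:few}
Let $\tau=\log(N)/n\le1$ and $\tau_2=\log(N)/n_2$. For Lipschitz $g$, under $q$-
and $w$-realizability, the minimax risk is $D\wedge\tau_2^{1/4}\sqrt D$ up to
universal constants.
\end{theorem}

For fixed $N$ and $\lambda>0$, repeated contexts begin to improve the rate once
there are more than about $\sqrt n$ of them.

\subsection{Deeper Nesting}

Let $X_1,\dots,X_{T+1}$ be histories, so that $X_t$ is a function of $X_{t+1}$.
Let $f_\theta$ and $r_\theta$ be scalar functions of $X_{T+1}$ satisfying
Assumption~\ref{asm:reg}. Let each $g_t(X_t,\cdot)$ be convex, nondecreasing and
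$1$-Lipschitz, and let it map $[-2,2]$ into itself. For a tuple
$q=(q_1,\dots,q_T)$ with $|q_t(X_t)|\le2$, define the targets
\[
y_T=f_\theta(X_{T+1}),\qquad
y_t=g_{t+1}(X_{t+1},q_{t+1}(X_{t+1}))\quad(t<T).
\]
Let $q_\theta$ be the tuple solving $q_t=\E[y_t\mid X_t]$ for all $t$, and let
$F(\theta)=\E r_\theta+\E g_1(q_{\theta,1})$. Critics are tuples with
$w_t(X_t)\in[0,1]$, and subgradients are taken stage by stage. With
$W_t=w_1\cdots w_t$ and $W_0=1$, set
\[
L(\theta,w)=\E\Big[r_\theta+W_Tf_\theta-\sum_{t=1}^TW_{t-1}g_t^\circ(w_t)\Big],
\qquad
\hat V(\theta,q)=T\sum_{t=1}^T\E_n[(y_t-q_t)(y_t'-q_t)].
\]
Here $y'_t$ uses a second, conditionally independent draw of $X_{t+1}$ given
$X_t$. One observation is thus a trajectory with $T$ extra transitions. When
$\beta=0$ it is a plain trajectory.

\begin{theorem}\label{thm:deep}
Suppose Assumption~\ref{asm:saddle} holds for this $L$, and $T^4\tau\le1$. Then
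Theorems~\ref{thm:w}, \ref{thm:q} and \ref{thm:both} hold with $\tau$ replaced by
$T^4\tau$. Their exponents for the excess risk are optimal for every $T$.
\end{theorem}

\subsection{Decisions in a Hilbert Space}

For linear and kernel models, no finite candidate set is needed.

\begin{theorem}\label{thm:hilbert}
Let $\Theta$ lie in the unit ball of a separable Hilbert space. Suppose that
$r_\theta$ is nonrandom and $f_\theta=\langle A,\theta\rangle+B$, where $A$ and
$B$ are functions of $(X,Y)$ with $\|A\|\le1$ and $|B|\le1$. Then
Theorems~\ref{thm:w}, \ref{thm:q}, \ref{thm:both} and \ref{thm:smooth} hold with
$\Theta_0=\Theta$, for any $1/n$-approximate minimizer of \eqref{eq:est}, when
$N$ bounds only $|\W|$ and $|\Q|$.
\end{theorem}

\section{Discussion of Related Work}\label{sec:related}

\paragraph{Nested sampling.}
Sample average approximation and biased gradient methods for CSO are analyzed by
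\citet{hu2020a} and \citet{hu2020b}. Multilevel and extrapolation methods reduce
their cost \citep{hu2021,goda2023,he2023}. \citet{rainforth2018} and
\citet{syed2023} study repeatedly nested expectations. These methods need no
function classes, but for general $g$ they use unboundedly many inner samples at
some contexts. We use at most two.

\paragraph{CSO from joint samples.}
\citet{dai2017} introduced the dual formulation with a kernel critic.
\citet{muandet2020} and \citet{dikkala2020} develop critics for conditional
moment models, and \citet{antos2008} do so for Bellman residuals. More recently,
\citet{smith2026} analyze a functional learning method that also avoids nested
sampling. This line of work models the conditional mean, or the best response, as
the decision varies. Our assumptions involve one decision, and the lower bounds
show what is lost by that weakening.

\paragraph{Realizability of one saddle point.}
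Besides \citet{uehara2021}, the closest works are \citet{zhan2022},
\citet{huang2022}, \citet{bennett2023} and \citet{uehara2023}. Each combines a
realizable saddle point with strong convexity to obtain an $n^{-1/4}$ estimation
error. \citet{chen2022} show that the optimal value in offline reinforcement
learning can be estimated in cases where their algorithm fails to find a good
policy. \citet{boero2026} bound the error in the dual value of a pointwise
constrained problem when only the optimal multiplier is approximated. The new
results here are the rates $n^{-1/3}$ and $n^{-3/8}$, the fast rates for CSO
without completeness, and the matching lower bounds. Our lower bounds are for the
CSO class and are not claimed for the specific models of those papers.

\paragraph{Lower bound techniques.}
Hiding structure in a large observation space is used by \citet{foster2022} in
offline reinforcement learning. Random sign mixtures are classical in testing
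\citep{paninski2008}, as is moment matching for nonsmooth functionals
\citep{lepski1999}. We combine these tools with Assouad's method
\citep{tsybakov2009}, and arrange for the hidden structure to vanish from the
functions that must be realizable.

\section{Summary and Future Work}\label{sec:summary}

For every fixed number of inner samples, we found the minimax risk of CSO under
realizability of the multiplier, of the conditional mean, and of both. For
nonsmooth outer functions, strong convexity and $k\ge2$, these conditions and
completeness give four different exponents.

The results are statistical, and we do not give an efficient algorithm for
\eqref{eq:est} over large classes. The choice of $\beta$ in
Section~\ref{sec:q} uses $\lambda$. We have not tracked the dependence on $k$ in
the lower bounds. Sharp rates under approximate realizability, or for
nonparametric $\W$ and $\Q$, are also left open.

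\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Conditioning on $X$ gives
$L(\theta,w)=\E r_\theta+\E[\langle w,q_\theta\rangle-g^\circ(w)]$. For
$|z|\le4$ we have $\langle v,z\rangle-g^\circ(v)\le g(z)$, with equality when
$v\in\partial g(z)$. This proves (i). It also shows that
\[
F(\theta)-L(\theta,w_q)
=\E\big[g(q_\theta)-g(q)-\langle w_q,q_\theta-q\rangle\big].
\]
The integrand is at most $2|q_\theta-q|$, and it is at most
$\frac12|q_\theta-q|^2$ for smooth $g$. This gives (ii) and the first half of
(iv).

Jensen's inequality gives $\|q_\theta-q^*\|_2\le\Delta_\theta$, and therefore
$F(\theta)-F^*\le2\Delta_\theta$. By (i) and Assumption~\ref{asm:saddle},
$F(\theta)\ge L(\theta,w^*)\ge F^*+\frac\lambda2\Delta_\theta^2$. This proves
(iii).

For the second half of (iv), take $z=q^*+w-w^*$, so that $|z|\le4$. Smoothness
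gives $g(z)\le g(q^*)+\langle w^*,w-w^*\rangle+\frac12|w-w^*|^2$. Hence
\[
g^\circ(w)\ge\langle w,z\rangle-g(z)
\ge\langle w,q^*\rangle-g(q^*)+\tfrac12|w-w^*|^2,
\]
and we take expectations.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:w}--\ref{sec:smooth}}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Consider any fixed family of at most $CN^2$ functions $h$ of one observation,
with $|h|\le C$. By Bernstein's inequality and a union bound, with probability at
least $1-\delta$ all of them satisfy
\begin{align}\label{eq:bern}
|(\E_n-\E)h|\lesssim\sqrt\tau\,\|h\|_2+\tau .
\end{align}
Let $\ell_{\theta,w}$ and $v_{\theta,q}$ be the summands of $\hat L$ and
$\hat V$. We apply \eqref{eq:bern} to the functions $\ell_{\theta,w}$,
$\ell_{\theta,w}-\ell_{\theta^*,w^*}$ and $v_{\theta,q}-v_{\theta^*,q^*}$.

We have $|\ell_{\theta,w}|\le12$ and
$\|\ell_{\theta,w}-\ell_{\theta^*,w^*}\|_2\le2\Delta_\theta+6\|w-w^*\|_2$. These
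give \eqref{eq:c1} and \eqref{eq:c2}.

Write $e=e(\theta,q)$. Conditional independence gives $\E v_{\theta,q}=e^2$ and
$\E v_{\theta^*,q^*}=0$. Each factor of $v_{\theta,q}$ has norm at most $4$, and
$\|q-q^*\|_2\le e+\Delta_\theta$. Thus
\[
\|v_{\theta,q}-v_{\theta^*,q^*}\|_2\le8(\Delta_\theta+\|q-q^*\|_2)
\le16\Delta_\theta+8e.
\]
Now \eqref{eq:c3} follows from \eqref{eq:bern} and
$C\sqrt\tau\,e\le e^2/4+C^2\tau$.
\end{proof}

\paragraph{The basic inequality.}
We work on the event of Lemma~\ref{lem:conc} and abbreviate
$\Delta=\Delta_{\hat\theta}$ and $e=e(\hat\theta,\hat q)$. If $\beta>0$, the
theorems assume $q^*\in\Q$, and we put $q_0=q^*$. If $\beta=0$, let $q_0$ be any
element of $\Q$. Let $\tilde w$ maximize $\hat L(\theta^*,\cdot)$ over
$\W\cup\{w_{q_0}\}$. Comparing $(\hat\theta,\hat q)$ with $(\theta^*,q_0)$ in
\eqref{eq:est} shows that every $w\in\W\cup\{w_{\hat q}\}$ satisfies
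\begin{align}\label{eq:opt}
\hat L(\hat\theta,w)+\beta\{\hat V(\hat\theta,\hat q)-\hat V(\theta^*,q^*)\}
\le\hat L(\theta^*,\tilde w).
\end{align}
Since $L(\theta^*,\tilde w)\le F^*$, inequalities \eqref{eq:c1} and \eqref{eq:c3}
give
\begin{align}\label{eq:basic}
L(\hat\theta,w)-F^*+\tfrac34\beta e^2
\le C\big(\sqrt\tau+\beta\sqrt\tau\,\Delta+\beta\tau\big).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:w}]
If $w^*\in\W$, then
\[
F^*-C\sqrt\tau\le\hat L(\hat\theta,w^*)\le\hat F
\le\hat L(\theta^*,\tilde w)\le F^*+C\sqrt\tau .
\]
Taking $w=w^*$ in \eqref{eq:basic} gives $\lambda\Delta^2\lesssim\sqrt\tau$. As
$\Delta\le2$, we obtain $\Err\le2\Delta\lesssim D$. Under completeness, choose
$w\in\W$ with $L(\hat\theta,w)=F(\hat\theta)$ in \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Because $\beta\le\tau^{-1/2}$, we have $\sqrt\tau+\beta\tau\le2/\beta$. Take
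$w=w_{\hat q}$ in \eqref{eq:basic}. Lemma~\ref{lem:dual}(ii) and
$2e\le\frac34\beta e^2+\frac4{3\beta}$ yield
\[
\Err\le C/\beta+C\beta\sqrt\tau\,\Delta .
\]
If $\beta=\tau^{-1/4}$, the last term is at most $2C/\beta$. Otherwise
$\lambda>0$ and $\beta^3=\lambda/\tau$. Then $\Delta\le\sqrt{2\,\Err/\lambda}$ by
Lemma~\ref{lem:dual}(iii), so
\[
C\beta\sqrt\tau\,\Delta\le\tfrac12\Err+C^2\beta^2\tau/\lambda
=\tfrac12\Err+C^2/\beta .
\]
In both cases $\Err\lesssim1/\beta$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Since $D\ge\tau^{1/4}$, we have $\beta\tau\le\sqrt\tau$. The right side of
\eqref{eq:basic} is therefore at most $C\sqrt\tau(1+\Delta/D)$. We use that
inequality twice.

First take $w=w^*$. Assumption~\ref{asm:saddle} gives
\begin{align}\label{eq:both}
\tfrac\lambda2\Delta^2+\tfrac34\beta e^2\le C\sqrt\tau\,(1+\Delta/D).
\end{align}
If $D=1$, then $\Delta\le2D$. If $D<1$, then $\lambda=\sqrt\tau/D^2$, and
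\eqref{eq:both} gives $(\Delta/D)^2\lesssim1+\Delta/D$. Either way
$\Delta\lesssim D$, and \eqref{eq:both} now gives
$e^2\lesssim\sqrt\tau/\beta=D\sqrt\tau$.

Next take $w=w_{\hat q}$, to get
$L(\hat\theta,w_{\hat q})-F^*\le C\sqrt\tau$. By Lemma~\ref{lem:dual}(ii),
\[
\Err\le C\sqrt\tau+2e\lesssim\sqrt\tau+\tau^{1/4}\sqrt D
\lesssim\tau^{1/4}\sqrt D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Apply \eqref{eq:c2} to both Lagrangians in \eqref{eq:opt}, and apply
\eqref{eq:c3} to the stabilizer. Lemma~\ref{lem:dual}(iv) bounds the terms that
involve $\tilde w$:
\[
L(\theta^*,\tilde w)-F^*+C\sqrt\tau\|\tilde w-w^*\|_2
\le-\tfrac12\|\tilde w-w^*\|_2^2+C\sqrt\tau\|\tilde w-w^*\|_2\le C^2\tau/2 .
\]
Thus, for $\beta\in\{0,1\}$ and every $w\in\W\cup\{w_{\hat q}\}$,
\begin{align}\label{eq:fast}
L(\hat\theta,w)-F^*+\tfrac34\beta e^2
\le C\sqrt\tau\,(\Delta+\|w-w^*\|_2)+C\tau .
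\end{align}

\emph{Part 1.} With $w=w^*$, we get
$\frac\lambda2\Delta^2\le L(\hat\theta,w^*)-F^*\lesssim\sqrt\tau\Delta+\tau$.
Since $\lambda\le1$, this implies $\Delta\lesssim\sqrt\tau/\lambda$.
Lemma~\ref{lem:dual}(iii) and (iv), with $q=q^*$, give
\[
\Err\le L(\hat\theta,w^*)-F^*+\tfrac12\Delta^2\lesssim\tau/\lambda^2.
\]
Also $\Err\le2\Delta\le4$.

\emph{Part 2.} Take $w=w_{\hat q}$. Smoothness gives
$\|w-w^*\|_2\le\|\hat q-q^*\|_2\le e+\Delta$. By Lemma~\ref{lem:dual}(iv) and
\eqref{eq:fast},
\[
\Err+\tfrac14e^2\le C\sqrt\tau(\Delta+e)+C\tau .
\]
Absorbing the term in $e$ gives $\Err\lesssim\sqrt\tau\Delta+\tau$. The claim
follows from $\Delta\le2\wedge\sqrt{2\,\Err/\lambda}$.

\emph{Part 3.} Take $w=\nabla g(q_{\hat\theta})\in\W$. Then
$L(\hat\theta,w)=F(\hat\theta)$ and $\|w-w^*\|_2\le\Delta$. Again
$\Err\lesssim\sqrt\tau\Delta+\tau$, and we conclude as in Part 2.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

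We first reduce each lower bound to the construction of two scalar problems.

A \emph{type} is a pair $(u,v)$ with $|u|+|v|\le1/2$. Given a type, an inner
sample $Y=(A,B)\in\{-1,1\}^2$ has mass function $(1+uA+vB)/4$. Thus $\E A=u$ and
$\E B=v$. In scalar problem $j\in\{0,1\}$, a context has one of two equally
likely \emph{labels} $\ell$, and a type drawn from a finitely supported law
$\Pi_{j,\ell}$. The decision is $\vartheta\in[-1,1]$, with
$f_\vartheta=A\vartheta+B$ and $r_\vartheta=\lambda\vartheta^2/2$. The outer
function $g_\ell$ depends only on the label. Hence
\[
F_j(\vartheta)=\tfrac\lambda2\vartheta^2
+\tfrac12\sum_\ell\E_{\Pi_{j,\ell}}\,g_\ell(u\vartheta+v).
\]
By Remark~\ref{rem:kkt}, problem $j$ satisfies Assumption~\ref{asm:saddle} at a
minimizer $\vartheta_j^*$. Call a function of the context \emph{explicit} if it
depends only on the label. Define the separation
\[
\sigma=\min_{\vartheta}\sum_{j=0}^1\{F_j(\vartheta)-F_j(\vartheta_j^*)\}.
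\]
After averaging over the type, $k$ inner samples have density
\[
p_{j,\ell}=\E_{\Pi_{j,\ell}}\prod_{m=1}^k(1+uA_m+vB_m)\ \ge\ 2^{-k}
\]
with respect to the uniform law. We put
\begin{align}\label{eq:chi}
\chi_k:=\max_\ell\chi^2(p_{1,\ell},p_{0,\ell})
\le2^k\max_\ell\|p_{1,\ell}-p_{0,\ell}\|_\infty^2 .
\end{align}

\begin{lemma}[Hiding the types]\label{lem:assouad}
Let the $n$ contexts have $k_1,\dots,k_n$ inner samples, and suppose
$\sum_t\chi_{k_t}\le\log(N)/16$. There is a family of CSO problems, with common
$f,r,g$ and common classes of size at most $N$, such that every estimator has
excess risk at least $\sigma/16$ with probability at least $1/7$ on some member.
Moreover:
\begin{enumerate}
\item[(a)] The family is $w$-realizable if both scalar problems have explicit
multipliers.
\item[(b)] It is $q$-realizable if both have explicit optimal conditional means.
\item[(c)] For a separate choice of $\W$, it is complete if two explicit
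functions form a complete class for $\{\vartheta_0^*,\vartheta_1^*\}$ in both
scalar problems.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The family.} Let $d=\lfloor\log_2N\rfloor\ge\frac12\log N$ and $S=8n^2$.
Take $\Theta=[-1,1]^d$ with $\|\theta\|^2=d^{-1}\sum_i\theta_i^2$. A context is a
triple $(i,\ell,\omega)$ with independent uniform entries, where
$i\in\{1,\dots,d\}$, $\ell$ is a label and $\omega\in[0,S)$. Put
$f_\theta=A\theta_i+B$ and $r_\theta=\lambda\|\theta\|^2/2$.
Assumption~\ref{asm:reg} holds.

Fix maps $M_{j,\ell}$ that push the uniform law on $[0,1)$ forward to
$\Pi_{j,\ell}$. A member of the family is indexed by $J\in\{0,1\}^d$ and by
shifts $\xi_0,\dots,\xi_{S-1}\in[0,1)$. It gives the context $(i,\ell,\omega)$
the type
\[
M_{J_i,\ell}\big((\omega+\xi_{\lfloor\omega\rfloor})\bmod1\big).
\]
For every $\xi$, the type given $(i,\ell)$ has law exactly $\Pi_{J_i,\ell}$.
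Hence $F(\theta)=d^{-1}\sum_iF_{J_i}(\theta_i)$, and
Assumption~\ref{asm:saddle} holds coordinate by coordinate.

Take $\Theta_0=\{\vartheta^*_0,\vartheta^*_1\}^d$. Form $\W$ or $\Q$ by choosing,
for each $i$, one of the two relevant explicit functions. These classes have at
most $2^d\le N$ elements and do not depend on $(J,\xi)$. This proves (a)--(c).

\emph{Indistinguishability.} Draw the shifts independently and uniformly, and let
$\bar P_J$ be the resulting law of the data. Let $P_J$ be the law obtained when
each sampled context instead receives a fresh type from $\Pi_{J_i,\ell}$. The two
laws have the same marginal on contexts. They also agree given the contexts
whenever the $n$ values $\lfloor\omega\rfloor$ are distinct. Thus
$\mathrm{TV}(\bar P_J,P_J)\le n^2/S=1/8$.

Suppose $J$ and $J'$ differ only in that $J_i=1$ and $J'_i=0$. Each context falls
in block $i$ with probability $1/d$, so
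$\mathrm{KL}(P_J,P_{J'})\le d^{-1}\sum_t\chi_{k_t}\le1/8$. By Pinsker's
inequality, $\mathrm{TV}(\bar P_J,\bar P_{J'})\le1/4+2/8=1/2$.

\emph{Conclusion.} Given $\hat\theta$, let $\hat J_i$ minimize
$F_j(\hat\theta_i)-F_j(\vartheta^*_j)$ over $j$. For uniform $J$, the last bound
gives $\Pr(\hat J_i\ne J_i)\ge1/4$. The fraction of wrong coordinates thus has
mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.
Each wrong coordinate contributes at least $\sigma/(2d)$ to the excess risk. The
claim therefore holds on average over $(J,\xi)$, and hence for some $(J,\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are Theorems~\ref{thm:w}, \ref{thm:q}, \ref{thm:both} and
\ref{thm:smooth} with $\delta=1/10$, together with the trivial bound $\Err\le4$.
The trivial bound also covers the case $\log(10N)/n>1$.

By Lemma~\ref{lem:assouad}, for each lower bound it suffices to give two scalar
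problems with the required explicit functions, $\chi_k\le\tau/16$ and
$\sigma\ge c_k\rho$. Below, $C_k$ depends only on $k$, and $c>0$ is sufficiently
small depending only on $k$.

In the Lipschitz columns let $\psi(z)=z_+$. In the smooth columns let
$\psi(z)=z_+^2/2$ for $z\le1$ and $\psi(z)=z-1/2$ for $z>1$. The outer function
is $\psi$ unless stated otherwise. Call the two labels \emph{hidden} and
\emph{visible}. Fix $a,h\in(0,1/8]$, and let $s$ be a uniform sign.

\paragraph{Step 1: the hidden label.} We use two designs.

(H1) The type is $(sa,-sajh)$, so the conditional mean is $sa(\vartheta-jh)$. It
vanishes at $\vartheta=jh$. The density is
$\E_s\prod_m\{1+sa(A_m-jhB_m)\}$, in which all odd powers of $a$ cancel. The
constant term does not depend on $j$, and every other term changes by at most
$C_ka^2h$ when $j$ changes. By \eqref{eq:chi}, this label contributes at most
$C_ka^4h^2$ to $\chi_k$. It contributes $0$ if $k=1$.

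(H2) Fix distinct points $x_0,\dots,x_k\in[-3/8,-1/4]$, and let
$\phi_0,\dots,\phi_k$ be their Lagrange basis polynomials. Define
\[
\nu_y=\frac12\delta_y+\frac12\sum_{m=0}^k
\Big(\frac1{k+1}+\phi_m(0)-\phi_m(y)\Big)\delta_{x_m}.
\]
Since $\sum_m\phi_m=1$, this is a probability measure for $|y|\le c$. For a
polynomial $P$ of degree at most $k$, interpolation gives
\[
\int P\,d\nu_y=\frac12P(0)+\frac1{2(k+1)}\sum_mP(x_m),
\]
which does not depend on $y$. For $h\le c$, let the type be $(sa,v)$ with
$v\sim\nu_{-sajh}$. Given $s$, the likelihood of $k$ inner samples is a
polynomial of degree at most $k$ in $v$. This label therefore contributes $0$ to
$\chi_k$. When $v=x_m$, the conditional mean is negative for all
$\vartheta\in[-1,1]$. Otherwise it is $sa(\vartheta-jh)$.

In both designs the hidden label adds
\begin{align}\label{eq:hidden}
\kappa\,\psi(a|\vartheta-jh|)
\end{align}
to $F_j$, with $\kappa=1/4$ for (H1) and $\kappa=1/8$ for (H2). At
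$\vartheta=jh$, zero is a subgradient of $\psi$ at every hidden context.

\paragraph{Step 2: the visible label.} Here the type is deterministic. By
\eqref{eq:chi}, its contribution to $\chi_k$ is at most $C_k$ times the squared
distance between the types for $j=0$ and $j=1$.

(V0) The type is $(0,0)$, which contributes nothing to $F_j$ or $\chi_k$. If
$\psi(z)=z_+$ and $\lambda h\le a/16$, then
\[
F_j(\vartheta)-F_j(jh)\ge(\kappa a-\lambda h)|\vartheta-jh|
\ge\tfrac a{16}|\vartheta-jh|.
\]
So $\vartheta^*_j=jh$ and $\sigma\ge ah/16$.

(V1) Here $\psi(z)=z_+$ and the type is $(-2\lambda h,4j\lambda h^2)$. The
contribution to $\chi_k$ is at most $C_k\lambda^2h^4$. At $\vartheta=jh$ the
conditional mean is $2j\lambda h^2$, where $j$ is a subgradient of $\psi$. Let
$w^*$ equal $j$ on the visible label and $0$ on the hidden one. Then
$L(\vartheta,w^*)=\frac\lambda2(\vartheta-jh)^2+\text{const}$, so $w^*$ is an
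explicit multiplier and $\vartheta_j^*=jh$. The same subgradient shows that $jh$
minimizes $F_j$ with \eqref{eq:hidden} removed. Hence $\sigma\ge ah/8$.

(V2) Here $\psi$ is smooth, the visible outer function is $g(z)=z$, and the type
is $(-2j\lambda h,0)$. The contribution to $\chi_k$ is at most $C_k\lambda^2h^2$.
Up to a constant, $F_j$ equals $\frac12(\lambda+\kappa a^2)(\vartheta-jh)^2$. So
$\vartheta_j^*=jh$ and $\sigma\ge a^2h^2/32$. The multiplier is $1$ on the
visible label and $0$ on the hidden one, so it is explicit.

Whenever (H1) is used and $\vartheta^*_j=jh$, the optimal conditional mean is
explicit.

\paragraph{Step 3: the Lipschitz columns.} Let
$b=\tau^{1/4}\vee(\lambda\sqrt\tau)^{1/3}\le1$. Recall that
$\tau^{1/4}\le D\le1$ and $\lambda D^2\le\sqrt\tau$. We make the following
choices.
\begin{center}
\begin{tabular}{lcccc}\toprule
Cell & Design & $a$ & $h$ & Order of $ah$\\\midrule
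None, any $k$ & H2, V0 & $1/8$ & $c$ & $1$\\
$q$ only, $k=1$ & H1, V0 & $1/8$ & $c$ & $1$\\
$w$ only, any $k$ & H2, V1 & $1/8$ & $cD$ & $D$\\
Both, $k=1$ & H1, V1 & $1/8$ & $cD$ & $D$\\
$q$ only, $k\ge2$ & H1, V0 & $b/8$ & $c\sqrt\tau/b^2$ & $\sqrt\tau/b$\\
Both, $k\ge2$ & H1, V1 & $\tau^{1/4}D^{-1/2}/8$ & $cD$ & $\tau^{1/4}\sqrt D$\\
\bottomrule
\end{tabular}
\end{center}
In every row $a\le1/8$ and $h\le c$. In the rows with (V0) we have
$\lambda h\le8ca\le a/16$; for the fifth row this uses $\lambda\sqrt\tau\le b^3$.
In the rows with (V1) we have $\lambda^2h^4\le c^4\tau$. The hidden label
contributes $0$ to $\chi_k$ in the first four rows, and $a^4h^2\le c^2\tau$ in
the last two. Thus $\chi_k\le\tau/16$ for small $c$, and $\sigma\ge ah/16$
throughout. Since $\sqrt\tau/b=\tau^{1/4}\wedge(\tau/\lambda)^{1/3}$, these are
the claimed rates.

For completeness, let the two labels be the signs $s=\pm1$. Label $s$ has type
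$(s/8,-sjh/8)$, with $h=c\sqrt\tau$. Then
$F_j(\vartheta)=\lambda\vartheta^2/2+|\vartheta-jh|/16$. For small $c$ we get
$\vartheta^*_j=jh$, $\sigma\ge h/32$ and $\chi_k\le C_kh^2\le\tau/16$. The
indicators of the two labels form a complete class.

\paragraph{Step 4: the smooth columns.}
Take (V2) with $a=1/8$ and $h=c(1\wedge\sqrt\tau/\lambda)$. Use (H2) for
$w$-realizability and any $k$, and use (H1) for both conditions and $k=1$. Then
$\chi_k\le C_kc^2\tau$, and $\sigma\ge c^2(1\wedge\tau/\lambda^2)/2048$.

With no realizability, take (H2) and (V0) with $a=1/8$ and $h=c$. The two
objectives are quadratics with curvature $\lambda+1/512$. Their minimizers are
$0$ and $h/(1+512\lambda)$. So $\sigma$ is bounded below by a positive constant
depending only on $k$, while $\chi_k=0$.

Finally, give the hidden label the type $(0,0)$. Give the visible label the outer
function $g(z)=z$ and the type $((1-2j)\eta,0)$, where $\eta=c\sqrt\tau$. Then
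$F_j(\vartheta)=\lambda\vartheta^2/2+(1-2j)\eta\vartheta/2$ and
$\chi_k\le C_kc^2\tau$. All conditional means are explicit, and one explicit
function is the gradient for every decision. So both realizability conditions and
completeness hold. We have $F_0+F_1\ge0$. Evaluating at
$\pm(1\wedge\frac\eta{2\lambda})$ gives
$\min F_j\le-\frac\eta4(1\wedge\frac\eta{2\lambda})$. Hence
$\sigma\ge\frac\eta2(1\wedge\frac\eta{2\lambda})$, which is of order
$\sqrt\tau\wedge\tau/\lambda$.

A lower bound under both realizability conditions is also a lower bound under
$q$-realizability alone. This covers the remaining cells.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $\delta=1/10$, which changes $\tau$ and $\tau_2$ only by constant factors.
If $\sqrt{\tau_2}\ge D$, use Theorem~\ref{thm:w}. Otherwise let
$\beta=\sqrt\tau/(D\sqrt{\tau_2})$. Inequality \eqref{eq:c3} now holds with
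$\tau_2$, so the right side of \eqref{eq:basic} becomes
\[
C\big(\sqrt\tau+\beta\sqrt{\tau_2}\,\Delta+\beta\tau_2\big)
\le2C\sqrt\tau\,(1+\Delta/D).
\]
As in the proof of Theorem~\ref{thm:both}, we get $\Delta\lesssim D$ and
$e^2\lesssim\sqrt\tau/\beta=D\sqrt{\tau_2}$. Hence
$\Err\lesssim\sqrt\tau+e\lesssim\tau_2^{1/4}\sqrt D$.

For the lower bound, take (H1) and (V1) with $h=cD$ and
$a=(1\wedge\tau_2^{1/4}D^{-1/2})/8$. The hidden label contributes nothing at
contexts with one inner sample. Therefore
\[
\sum_t\chi_{k_t}\lesssim n\lambda^2h^4+n_2a^4h^2\lesssim c^2\log N .
\]
For small $c$, Lemma~\ref{lem:assouad} applies with $\sigma\ge ah/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $e_t=\|\E[y_t\mid X_t]-q_t\|_2$ and $e(\theta,q)^2=T\sum_te_t^2$. Then
$\sum_te_t\le e$, and $\hat V$ has mean $e^2$. Apart from
Assumption~\ref{asm:saddle}, the three proofs use only
Lemma~\ref{lem:dual}(i)--(iii), \eqref{eq:c1} and \eqref{eq:c3}. We verify these.

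Since $W_{t-1}\ge0$,
\[
\E[W_{t-1}g_t(q_{\theta,t})]\ge\E[W_tq_{\theta,t}]-\E[W_{t-1}g_t^\circ(w_t)],
\]
with equality when $w_t$ is a subgradient. By the tower property,
$\E[W_tq_{\theta,t}]$ equals $\E[W_tg_{t+1}(q_{\theta,t+1})]$ for $t<T$, and it
equals $\E[W_Tf_\theta]$ for $t=T$. Summing over $t$ proves (i).

Backward induction gives $\|q_{\theta,t}-q^*_t\|_2\le\Delta_\theta$ and
$\|q_t-q_{\theta,t}\|_2\le\sum_{s\ge t}e_s\le e$. The first bound and (i) prove
(iii). For $w=w_q$ we have $g_t^\circ(w_t)=w_tq_t-g_t(q_t)$, so
\[
L(\theta,w_q)=\E r_\theta+\E g_1(q_1)+\sum_t\E[W_t(y_t-q_t)]
\ge F(\theta)-e-\sum_te_t .
\]
This proves (ii).

The summand of $\hat L$ is bounded by $CT$, and the summand $v_{\theta,q}$ of
$\hat V$ is bounded by $16T^2$. Each $q_t$ and $y_t$ differs from its value at
$(\theta^*,q^*)$ by at most $\Delta_\theta+e$ in $L^2$. Thus
$\|v_{\theta,q}-v_{\theta^*,q^*}\|_2\le16T^2(\Delta_\theta+e)$. Bernstein's
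inequality now gives \eqref{eq:c1} and \eqref{eq:c3} with $T^4\tau$ in place of
$\tau$.

For optimality, embed the Lipschitz instances of Theorem~\ref{thm:lower}. Take
$X_1=X$, $X_2=\dots=X_{T+1}=(X,Y)$, $g_1(z)=z_+$, and $g_t(z)=z$ for $t\ge2$.
For $t\ge2$ we then have $q_t^*=f_{\theta^*}$ and $w_t^*=1$. These depend only on
$J$, so the classes do not grow. The data contain at most two inner samples per
context.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Approximate minimization adds $1/n\lesssim\tau$ to the right side of
\eqref{eq:opt}. So it suffices to prove Lemma~\ref{lem:conc} uniformly over
$\Theta$.

The deviations $(\hat L-L)(\theta,w)$ and $\hat V(\theta,q)-e(\theta,q)^2$ are
polynomials of degree at most two in $\theta-\theta^*$. Their linear coefficients
are $(\E_n-\E)$ applied to
\[
wA\qquad\text{and}\qquad(f_{\theta^*}-q)A'+(f'_{\theta^*}-q)A,
\]
where primes refer to the second inner sample. The only quadratic coefficient is
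$(\E_n-\E)[A\otimes A']$. These random elements have norm at most $8$, using the
Hilbert--Schmidt norm for the tensor.

For i.i.d.\ random elements of norm at most $8$ in a separable Hilbert space, the
empirical mean is within $C\sqrt{\log(2/\delta)/n}$ of the true mean with
probability at least $1-\delta$ \citep{pinelis1994}. Take a union bound over $w$
and $q$, and use $\Delta_\theta\le2$. It follows that each deviation differs from
its value at $\theta^*$ by at most $C\sqrt\tau\,\Delta_\theta$, for all $\theta$.
At $\theta^*$ we apply \eqref{eq:bern} as before. Together with
$\|q-q^*\|_2\le e(\theta,q)+\Delta_\theta$, this gives
\eqref{eq:c1}--\eqref{eq:c3}.
\end{proof}

\end{document}
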